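# Social optimum of finite mean field games without monotonicity: many equilibrium solutions in the finite horizon or an optimal stationary solution in the infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the social optimum of discrete time, finite state space mean field games whose costs are continuous, convex in an agent's own strategy and continuously differentiable in the population flow. No monotonicity is assumed. Equilibrium and stationary solutions are those of the first order optimality system of the social cost, which includes the Nash system of potential games. Suppose that no stationary solution attains the optimal long-run average cost, or that some nondegenerate stationary solution is not the unique optimal one. We prove that for every large horizon $N$ there is then an open set of initial-terminal data with at least $cN/g(N)$ equilibrium solutions, where $g(N)$ is the distance from $N$ to the next prime. This bound is linear along a sequence of horizons and at least of order $N^{0.475}$ for all large horizons. Hence, if a dense set of data has only $o(N)$ equilibrium solutions, a stationary solution is long-run optimal, and it is unique when all stationary solutions are nondegenerate. If it is hyperbolic, we prove that it is a global exponential turnpike for optimal paths. Two examples show that the variational structure is needed and that $o(N)$ cannot be replaced by $O(N)$.

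## 1. Introduction

Mean field games (MFGs) were introduced by Lasry and Lions [1] and by Huang, Malhamé and Caines [2] to describe large populations of interacting agents. Their discrete time, finite state version is due to Gomes, Mohr and Souza [3], and such models are called finite MFGs [4]. Niu, Huang, Ren, Yao and Zhang [5] studied the social optimum of finite MFGs. They gave conditions for existence and uniqueness in a finite horizon with initial-terminal data, and for stationary solutions in the undiscounted infinite horizon. Both of their uniqueness theorems rest on a monotonicity assumption.

This leaves two questions. When is a stationary solution really the long-run social optimum? And are the finite horizon and stationary problems still linked once monotonicity is removed?

Global convergence to a stationary solution, known as the turnpike property, is usually derived from monotonicity [3, 6], from a small violation of it [7], or from strict dissipativity [8]. Cirant and De Bernardi [9] obtain a local turnpike from a second order condition. Höfer [10] shows that limit points of equilibria are stationary for a class of discounted potential games. Without discounting, Masoero [11] shows that the long-run optimum of a potential MFG can be strictly better than every stationary regime. As for multiplicity, Hajek and Livesay [12] and Bayraktar and Zhang [13] count the equilibria of a two-state, continuous time game by phase plane analysis. In that game the number of equilibria can grow linearly with the horizon.

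We show that such growth is forced, for any number of states, whenever the stationary description fails. We work with the full first order optimality system of the social cost, which differs from the system of [5] as explained in Section 2. Under the convexity and regularity assumption (A1), the main contributions are as follows.

(1) If no stationary solution is long-run optimal, or if a nondegenerate stationary solution is not the unique optimal one, then for every large $N$ an open set of data has at least $cN/g(N)$ equilibrium solutions whose social costs differ pairwise by at least one. Here $g(N)$ is the distance to the next prime (Theorems 4.1 and 5.1).

(2) If a dense set of data has only $o(N)$ equilibrium solutions, then a stationary solution is long-run optimal. It is the only stationary solution if all of them are nondegenerate (Theorem 5.1).

(3) Under the same hypothesis, a hyperbolic stationary solution is an exponential turnpike for the optimal paths of all data (Theorem 5.2). For entropy penalized costs, the required nondegeneracy and hyperbolicity hold generically (Corollary 5.1).

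In particular, any criterion that gives finite horizon uniqueness for this system can take the place of monotonicity in (2) and (3).

The method owes two ideas to symplectic dynamics. The first is to apply Smith theory to prime iterates, as in Çineli and Ginzburg [14], and to combine it with a uniform bound on the lifetime of homology classes, as in Shelukhin [15]. The second is that long-lived classes survive perturbation and so force solutions of nearby boundary value problems, as in Çineli, Ginzburg and Gürel [16]. Related results on periodic orbits and on Lagrangian intersections are in [17, 18]. Our path spaces are convex, so their own topology forces no multiplicity, and our system need not define a map. The main steps here are to produce linearly many classes with a lifetime independent of the horizon, and to transfer them from loops to initial-terminal problems.

Section 2 states the problem, and Section 3 gives properties of the social cost. Section 4 counts solutions with initial-terminal values. Section 5 treats stationary solutions. Section 6 gives two examples, and Section 7 concludes.

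## 2. The social optimum problem of finite MFGs

Let $\mathcal S=\{1,\dots,s\}$ with $s\ge2$, and let $\mathbb P$ be the probability simplex on $\mathcal S$. A distribution $m$ and a transition matrix $P$ determine the *flow* $\pi_{ij}=m_iP_{ij}$. Flows form the probability simplex $\Pi$ on $\mathcal S\times\mathcal S$. We write $\pi^-=m$ and $\pi^+=mP$ for the row and column sums. The $\ell^1$ norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$.

An agent in state $i$ who uses the transition probabilities $r\in\mathbb P$ pays $\ell_i(r,\pi)=\sum_jr_jc_{ij}(r,\pi)$. The following assumption is in force throughout.

**(A1)** Each $\ell_i$ is continuous on $\mathbb P\times\Pi$ and convex in $r$. It has a derivative with respect to $\pi$ that is continuous on $\mathbb P\times\Pi$.

Costs may thus depend on the strategies used in other states, through the flows that these generate. Example 2 of [5] satisfies (A1), whereas the unbounded cost of Example 1 of [5] does not. Put
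$$K(\rho,\pi)=\sum_i\rho_i^-\,\ell_i(\rho_{i\cdot}/\rho_i^-,\pi),\qquad C(\pi)=K(\pi,\pi),\qquad M=\max_\Pi|C|,$$
where zero rows contribute zero. The function $C$ is the social cost of one step. It need not be convex.

A *path* of length $N$ is a sequence $x=(x^0,\dots,x^{N-1})$ of flows with $(x^n)^+=(x^{n+1})^-$. Its endpoints are $x^-=(x^0)^-$ and $x^+=(x^{N-1})^+$. Let $\Omega_N$ be the polytope of paths, $\Omega_N(\mu)$ the polytope of paths with $x^-=\mu$, and $\Lambda_N$ the polytope of *loops*, for which $x^+=x^-$. For data $\omega=(\mu,G)\in\mathbb D=\mathbb P\times\mathbb R^s$, the social cost is
$$J_\omega(x)=H(x)+G\cdot x^+,\qquad H(x)=\sum_nC(x^n),\qquad x\in\Omega_N(\mu).$$
Its minimizers are called *optimal paths*.

Let $\tau(\pi)$ be the derivative of $K$ in its second argument at $(\pi,\pi)$. It is defined up to an additive constant, which we fix by $\tau(\pi)\cdot\pi=0$. The entry $\tau_{ij}$ is the marginal cost that a transition from $i$ to $j$ imposes on the population.

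**Definition 2.1.** An *equilibrium solution* with horizon $N$ and data $(\mu,G)$ is a sequence $(m^n,U^n,P^n)$ with $m^0=\mu$ and $U^N=G$ such that, for $0\le n<N$ and $\pi^n_{ij}=m^n_iP^n_{ij}$,
$$U_i^n=\min_{r\in\mathbb P}\Big\{\ell_i(r,\pi^n)+\sum_jr_j\big(\tau_{ij}(\pi^n)+U_j^{n+1}\big)\Big\},\qquad m^{n+1}=m^nP^n,\tag{2.1}$$
and the $i$-th row of $P^n$ attains the minimum.

The system of [5] accounts for the effect of a decision on current costs, but not for its effect on later costs through the distribution. Its solutions need not minimize $J_\omega$ even when they are unique (see Example 1). System (2.1) accounts for both effects. It also covers competitive potential games: if $\ell_i(r,\pi)=\ell_i^0(r)+\Phi(\pi)$, then (2.1) is, up to constants added to $U^n$, the Nash system for the costs $\ell^0_i(r)+\sum_jr_j\partial_{ij}\Phi(\pi)$.

**Definition 2.2.** Let $\Sigma_N(\omega)$ be the set of social costs of equilibrium solutions. Let $\nu_N(\omega)$ be the largest number of equilibrium solutions whose social costs differ pairwise by at least one.

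This count ignores trivial multiplicities, such as different strategies in empty states. It satisfies $\nu_N(\omega)\le2MN+2|G|_\infty+1$.

**Definition 2.3.** The *optimal long-run average cost* is $\lambda^*=\inf_N\min_{\Lambda_N}H/N$.

## 3. Properties of the social cost

### 3.1. Changing the initial distribution

**Lemma 3.1.** There is a continuous map $(\mu,\pi)\mapsto\Theta_\mu\pi$ from $\mathbb P\times\Pi$ to $\Pi$ such that
$$(\Theta_\mu\pi)^-=\mu,\qquad(\Theta_\mu\pi)^+=\pi^+,\qquad|\Theta_\mu\pi-\pi|\le|\mu-\pi^-|.$$
Moreover, $\Theta_\mu$ is constant on the segment from $\pi$ to $\Theta_\mu\pi$.

**Proof.** Let $\pi'_{ij}=\pi_{ij}\min\{1,\mu_i/\pi_i^-\}$, with zero rows left unchanged. The vectors $a=\mu-(\pi')^-$ and $b=\pi^+-(\pi')^+$ are nonnegative, and each has mass $\delta=|\mu-\pi^-|/2$. Set $\Theta_\mu\pi=\pi'+a\otimes b/\delta$, omitting the last term if $\delta=0$. This map is continuous and has the displayed properties.

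If $\pi$ is replaced by $(1-\theta)\pi+\theta\Theta_\mu\pi$, then $\pi'$ becomes $\pi'+\theta\,a\otimes b/\delta$, while $a,b,\delta$ are multiplied by $1-\theta$. So the image is unchanged. □

For a path $x$, let $\Theta_\mu x$ be obtained by applying $\Theta_\mu$ to its first flow. Since $\Theta_{x^+}x$ is a loop, $H(x)\ge N\lambda^*-2M$ on $\Omega_N$. Averaging over the windows of length $N$ in a periodically repeated loop gives $\min_{\Omega_N}H\le N\lambda^*$. Hence
$$|\min J_\omega-N\lambda^*|\le2M+|G|_\infty,\tag{3.1}$$
which justifies the name of $\lambda^*$.

We extend the social cost to all of $\Omega_N$ by $\hat J_\omega(x)=J_\omega(\Theta_\mu x)$. Only the first flow and the terminal term involve $\omega$. Therefore $\hat J_\omega(x)$ has a modulus of continuity in $\omega$ that is independent of $x$ and $N$.

### 3.2. Equilibrium solutions and sublevel sets

Put $\tilde C(\rho\,|\,\pi)=K(\rho,\pi)+\tau(\pi)\cdot\rho$. By (A1), this function is jointly continuous and convex in $\rho$, and
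$$C(\rho)=\tilde C(\rho\,|\,\pi)+o(|\rho-\pi|)\quad\text{uniformly}.\tag{3.2}$$
Write $\tilde J(y\,|\,x)=\sum_n\tilde C(y^n|\,x^n)+G\cdot y^+$. For fixed $N$, convexity and (3.2) give, uniformly in $x$ and $y$,
$$J_\omega(x+\theta(y-x))\le J_\omega(x)+\theta\big[\tilde J(y\,|\,x)-\tilde J(x\,|\,x)\big]+o(\theta).\tag{3.3}$$

**Lemma 3.2.** A path $x\in\Omega_N(\mu)$ is the path of an equilibrium solution if and only if it minimizes $\tilde J(\cdot\,|\,x)$ on $\Omega_N(\mu)$. Every optimal path has this property.

**Proof.** Define $U^n$ backwards by the first equation in (2.1), with $\pi^n=x^n$. For every flow $\rho$,
$$\tilde C(\rho\,|\,\pi^n)+U^{n+1}\cdot\rho^+-U^n\cdot\rho^-\ge0.\tag{3.4}$$
Equality holds exactly when every nonzero row of $\rho$, once normalized, attains the minimum in (2.1). Summing along a path $y$ gives $\tilde J(y\,|\,x)\ge\mu\cdot U^0$, with equality exactly for paths that use minimizing rows. Such paths exist, and in empty states a minimizing row can be chosen freely. This proves the first statement. The second follows from (3.3). □

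**Theorem 3.1.** If $t>\min J_\omega$ and $\Sigma_N(\omega)$ does not meet $[t,\,t+6M+2|G|_\infty]$, then $\{x\in\Omega_N:\hat J_\omega(x)<t\}$ is contractible.

**Proof.** By Lemma 3.1, this set deformation retracts along segments onto $\{J_\omega<t\}\subset\Omega_N(\mu)$. Put $t'=t+6M+2|G|_\infty$. We show that the inclusion $\{J_\omega<t\}\subset\{J_\omega<t'\}$ is both a homotopy equivalence and null-homotopic.

**(1) It is a homotopy equivalence.** Let $y(x)$ be the unique minimizer of $\tilde J(y\,|\,x)+\|y-x\|^2$ over $y\in\Omega_N(\mu)$. This map is continuous, and its fixed points are the equilibrium paths. The bracket in (3.3) is at most $-\|y(x)-x\|^2$ at $y=y(x)$.

By compactness, $\|y(x)-x\|$ is bounded away from zero on $\{t-\gamma\le J_\omega\le t'\}$ for some $\gamma>0$. Let $\zeta:\mathbb R\to[0,1]$ be continuous, zero below $t-\gamma$ and one above $t$. If $\theta_0>0$ is small, the maps
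$$x\mapsto x+\theta\,\zeta(J_\omega(x))\,(y(x)-x),\qquad0\le\theta\le\theta_0,$$
do not increase $J_\omega$ on $\{J_\omega\le t'\}$. The last of them lowers $J_\omega$ by a fixed amount on $\{t\le J_\omega\le t'\}$. Finitely many iterations give a homotopy inverse of the inclusion.

**(2) It is null-homotopic.** We change one time step at a time, in the spirit of Bangert's homotopy [19]. Let $z$ be an optimal path, and put
$$x_{[k]}=(z^0,\dots,z^{k-1},\Theta_{(z^k)^-}x^k,x^{k+1},\dots,x^{N-1})\quad(0\le k<N),\qquad x_{[N]}=z.$$
Then $x_{[0]}=x$. Comparing $z$ with $(x^0,\dots,x^{k-1},\Theta_{(x^k)^-}z^k,z^{k+1},\dots)$ gives
$$\sum_{n<k}C(z^n)\le\sum_{n<k}C(x^n)+2M.$$
A path on the segment from $x_{[k]}$ to $x_{[k+1]}$ agrees with $z$ before time $k$ and with $x$ after time $k+1$. Its cost is therefore at most $J_\omega(x)+6M+2|G|_\infty$. These segments depend continuously on $x$, and together they form the required homotopy. □

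## 4. Solutions with initial-terminal values

Write $\Lambda_N^t=\{x\in\Lambda_N:H(x)<t\}$. We use reduced singular homology over a field, including degree $-1$, where it is nonzero exactly for the empty set. A space is *acyclic* if its reduced homology vanishes, so acyclic spaces are nonempty and connected. An inclusion is *null* if it induces zero in every degree.

The proof of the main theorem has two parts. A level far from the costs of equilibrium solutions gives a null inclusion between sublevel sets of loops. Cyclic symmetry then limits the number of such levels.

### 4.1. From initial-terminal problems to loops

**Lemma 4.1.** Let $\{O_\alpha\}$ be a finite open cover of a nonempty convex set $B$, and let $Y_\alpha$ be contractible open subsets of a space. Suppose that one of $Y_\alpha,Y_{\alpha'}$ contains the other whenever $O_\alpha\cap O_{\alpha'}\ne\emptyset$. Then $W=\bigcup_\alpha Y_\alpha\times O_\alpha$ is acyclic.

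**Proof.** If several $O_\alpha$ have a common point, the intersection of the corresponding $Y_\alpha$ is the smallest of them, so it is contractible. Thus the projection $W\to B$ restricts to a homotopy equivalence from each finite intersection of the sets $Y_\alpha\times O_\alpha$ to the corresponding intersection of the $O_\alpha$. Induction on the number of sets, with the Mayer–Vietoris sequence and the five lemma, shows that it is a homology isomorphism. □

**Proposition 4.1.** For every $\epsilon\in(0,1]$ there are $\beta>0$ and nonempty open sets $D_1,\dots,D_L\subset\mathbb D$ with the following property. Let $N,g\ge1$, let $\omega_l\in D_l$ for each $l$, and let $t\ge N\lambda^*$. If
$$\operatorname{dist}(t,\Sigma_N(\omega_l))>\beta g\qquad(l=1,\dots,L),\tag{4.1}$$
then $\Lambda^t_{N+g}\subset\Lambda_{N+g}^{t+\epsilon}$ is null over every field.

**Proof.** Put $\epsilon_0=2^{-s}\epsilon$ and $\eta=2^{-2s-4}\epsilon_0$. We have $\max_i(\mu_i-\pi_i^-)\ge|\mu-\pi^-|/(2s)$. So by uniform continuity there is $R>0$ such that
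$$C(\Theta_\mu\pi)\le C(\pi)+\eta+R\max_i(\mu_i-\pi_i^-)\quad\text{for all }\mu,\pi.\tag{4.2}$$
Choose $h\in(0,\eta]$ such that $|\hat J_\omega-\hat J_{\omega'}|\le\eta$, for every horizon, whenever $|\omega-\omega'|_\infty\le2h$. Consider the cubes $h(a_l+(-1,1)^{2s})$, with $a_l\in\mathbb Z^{2s}$, that meet $\mathbb P\times R\mathbb P$. Let $D_l$ be their intersections with $\mathbb D$, and put $\beta=7M+3R+4$.

The terminal cost in each $\omega_l$ has $\ell^\infty$ norm at most $R+1$. Since $\min J_{\omega_l}\in\Sigma_N(\omega_l)$, (3.1) and (4.1) imply
$$\min J_{\omega_l}<t-\beta g.\tag{4.3}$$

For $x\in\Omega_N$, $y\in\Omega_g$ and $G\in R\mathbb P$, define
$$F(x,y,G)=\hat J_{(y^+,G)}(x)+u(y,G),\qquad u(y,G)=H(y)-G\cdot y^-.$$
The path $y$ serves to close $x$ into a loop, and $G$ is a multiplier for the constraint $x^+=y^-$. The function $F$ is affine in $G$, and $|u|\le Mg+R$. With $e_i$ the coordinate vectors, let
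$$V_v^i=\{(x,y):F(x,y,Re_i)<v\}.$$
We say that an increasing family of sets $(V_v)$ has *delay* $e$ if $V_v\subset V_{v+e}$ is null whenever $t\le v\le t+\epsilon-e$.

**(1) For nonempty $I\subset\mathcal S$, the family $\bigcup_{i\in I}V_v^i$ has delay $\epsilon_0$.** Fix $v\in[t,t+\epsilon-\epsilon_0]$, and let $B=\Omega_g\times\operatorname{conv}\{Re_i:i\in I\}$. Cover $B$ by the nonempty sets among
$$O_\alpha=\{(y,G)\in B:(y^+,G)\in D_l,\ |u(y,G)-hk|<h\},\qquad\alpha=(a_l,k)\in\mathbb Z^{2s+1}.$$
Number the residue classes of $\alpha$ modulo $2$ by $\chi(\alpha)\in\{1,\dots,2^{2s+1}\}$. Distinct indices with the same number give disjoint sets. Put
$$Y_\alpha=\{x\in\Omega_N:\hat J_{\omega_l}(x)<v+4\eta\chi(\alpha)-hk\}.$$
The level that defines $Y_\alpha$ is within $Mg+R+2$ of $t$. By (4.1), (4.3) and Theorem 3.1, $Y_\alpha$ is contractible.

For $(y,G)\in O_\alpha$ we have $|F(\cdot,y,G)-\hat J_{\omega_l}-hk|\le2\eta$. Hence
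$$\{F(\cdot,y,G)<v+(4\chi(\alpha)-2)\eta\}\subset Y_\alpha\subset\{F(\cdot,y,G)<v+(4\chi(\alpha)+2)\eta\}.$$
So the $Y_\alpha$ are nested as Lemma 4.1 requires. The resulting acyclic set $W\subset\Omega_N\times B$ satisfies
$$\{F<v\}\subset W\subset\{F<v+\epsilon_0\}.$$

For $(x,y)\in\bigcup_{i\in I}V_v^i$, let $G(x,y)$ be the average of the points $Re_i$, $i\in I$, with weights proportional to $(v-F(x,y,Re_i))_+$. Then $(x,y)\mapsto(x,y,G(x,y))$ maps this union continuously into $W$. The projection that forgets $G$ maps $W$ into $\bigcup_{i\in I}V^i_{v+\epsilon_0}$. The inclusion thus factors through $W$, so it is null.

**(2) The family $\bigcap_{i\in\mathcal S}V_v^i$ has delay $\epsilon/2$.** We pass from unions to intersections, as in topological proofs of minimax theorems. If two families of open sets and their union have delay $e$, then their intersection has delay $2e$. Indeed, after one delay a class of the intersection vanishes in both sets. It is then the Mayer–Vietoris boundary of a class of the union, and that class vanishes after a second delay.

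For $I'\subset\mathcal S$ and nonempty $I\subset\mathcal S$, let
$$V(I',I)=\bigcap_{i\in I'}V^i\ \cap\ \bigcup_{i\in I}V^i.$$
The families $V(I',\{k\})$ and $V(I',I)$ have union $V(I',I\cup\{k\})$ and intersection $V(I'\cup\{k\},I)$. By induction on $|I'|$, the family $V(I',I)$ has delay $2^{|I'|}\epsilon_0$. Take $I'=\{1,\dots,s-1\}$ and $I=\{s\}$.

**(3) Conclusion.** If $(x,y)$ is a loop, then $F(x,y,G)=H(x)+H(y)$ for every $G$. Thus $\Lambda_{N+g}^t\subset\bigcap_iV^i_t$. The map
$$(x,y)\mapsto(\Theta_{y^+}x,\ \Theta_{x^+}y)$$
is a retraction of $\Omega_N\times\Omega_g$ onto $\Lambda_{N+g}$. By (4.2), the image of $(x,y)$ has cost at most $\max_iF(x,y,Re_i)+\eta$. So the retraction sends $\bigcap_iV^i_{t+\epsilon/2}$ into $\Lambda^{t+\epsilon}_{N+g}$, and the inclusion in the statement factors through the null inclusion of step (2). □

### 4.2. The cyclic symmetry of loops

The next lemma is a quantitative form of Smith's theorem on fixed sets. Its proof follows the classical induction with the Smith sequences [20, Chapter III].

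**Lemma 4.2.** Let $p$ be prime, $q\ge1$, $\epsilon>0$ and $d=\dim\Lambda_{qp}$. Let $t_0<\dots<t_{d+1}$ lie in $[pa+\epsilon,\,pb-2\epsilon]$, with consecutive differences at least $2\epsilon$. If each inclusion $\Lambda_{qp}^{t_i}\subset\Lambda_{qp}^{t_i+\epsilon}$ is null over $\mathbb F_p$, then so is $\Lambda_q^a\subset\Lambda_q^b$.

**Proof.** The shift $\sigma$ by $q$ steps generates an affine action of $\mathbb Z_p$ on $\Lambda_{qp}$ that preserves $H$. Its fixed set is a copy of $\Lambda_q$, on which the cost is multiplied by $p$.

Take an iterated barycentric subdivision of $\Lambda_{qp}$ so fine that $H$ varies by less than $\epsilon$ on each simplex. The action is simplicial, and a simplex mapped to itself is fixed pointwise. Put $t_{d+2}=t_{d+1}+2\epsilon$. For $0\le i\le d+2$, let $X_i$ be the union of the closed simplices contained in $\Lambda_{qp}^{t_i}$, and let $Z_i$ be its fixed subcomplex. Since
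$$\Lambda_{qp}^{t_i-\epsilon}\subset X_i\subset\Lambda_{qp}^{t_i},$$
every inclusion $X_i\subset X_{i+1}$ is null.

Let $\mathcal C$ denote augmented simplicial chains over $\mathbb F_p$. Let $(\phi,\psi)$ be the pair $1-\sigma$, $(1-\sigma)^{p-1}$, in either order. In each degree, $\mathcal C(X_i)$ is the direct sum of $\mathcal C(Z_i)$ and a free $\mathbb F_p[\mathbb Z_p]$-module. This gives exact sequences of complexes
$$0\to\psi\,\mathcal C(X_i)\oplus\mathcal C(Z_i)\to\mathcal C(X_i)\xrightarrow{\ \phi\ }\phi\,\mathcal C(X_i)\to0,$$
which are compatible with the inclusions.

We claim that, for both choices of $\psi$ and for $-1\le n\le d+1$, every class in $H_n(\psi\,\mathcal C(X_i))\oplus\tilde H_n(Z_i)$ vanishes after $d+1-n$ successive inclusions. For $n=d+1$ the groups are zero. For smaller $n$, the image of the class in $\tilde H_n(X_{i+1})$ is zero. So after one inclusion the class is the boundary of a class in $H_{n+1}(\phi\,\mathcal C(X_{i+1}))$. By descending induction, the latter vanishes after $d-n$ further inclusions. This proves the claim.

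In particular, $Z_0\subset Z_{d+2}$ is null. The lemma follows because $\Lambda_q^a\subset Z_0$ and $Z_{d+2}\subset\Lambda_q^b$. □

### 4.3. The number of equilibrium solutions

For $q\ge1$, let
$$g_q(N)=\min\{qp-N:\ p\text{ prime},\ qp>N\}.$$
Baker, Harman and Pintz [21] proved that $[x-x^{0.525},x]$ contains a prime for all large $x$. Hence $g_q(N)=O(N^{0.525})$.

**Theorem 4.1.** Suppose that (A1) holds and that, for some $q\ge1$ and $t_*>q\lambda^*$, the set $\Lambda_q^{t_*}$ is not acyclic over $\mathbb Q$. This is the case, for instance, if it is empty or disconnected. Then there are $c>0$ and nonempty open sets $D_1,\dots,D_L\subset\mathbb D$ such that, for every sufficiently large $N$, one of them satisfies
$$\nu_N(\omega)\ge\frac{cN}{g_q(N)}\qquad\text{for all }\omega\in D_l.\tag{4.4}$$
The right-hand side is at least a positive multiple of $N^{0.475}$. Moreover, on one fixed set $D_l$ we have $\limsup_N\nu_N(\omega)/N\ge c$ for every $\omega$.

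**Proof.** **(1) Passage to finite fields.** A nonzero rational class of $\Lambda_q^{t_*}$ comes from $\Lambda_q^{a_0}$ for some $a_0\in(q\lambda^*,t_*)$. Choose $a_0<a<b<t_*$ with $b-a\le1$. Choose compact polyhedra $X,X'$, possibly empty, with
$$\Lambda_q^{a_0}\subset X\subset\Lambda_q^a\subset\Lambda_q^b\subset X'\subset\Lambda_q^{t_*}.$$
Some integral class of $X$ has an image of infinite order in the finitely generated group $\tilde H_*(X';\mathbb Z)$. This image is divisible by only finitely many primes. By the universal coefficient theorem, $\Lambda_q^a\subset\Lambda_q^b$ is not null over $\mathbb F_p$ for any large prime $p$.

**(2) Many levels are not null.** Put $\epsilon=(b-a)/(4s^2q)$, and take $\beta$ and $D_1,\dots,D_L$ from Proposition 4.1. For large $N$, let $g=g_q(N)$ and write $N+g=qp$. Consider the levels
$$t=pa+2\epsilon i,\qquad1\le i\le2s^2qp-1.$$
They all exceed $N\lambda^*$, because $pa/N\to a/q>\lambda^*$. By Lemma 4.2 and step (1), the inclusion $\Lambda_{qp}^t\subset\Lambda_{qp}^{t+\epsilon}$ is null over $\mathbb F_p$ for at most $\dim\Lambda_{qp}+1$ of these levels. Since $\dim\Lambda_{qp}\le(s^2-1)qp$, at least $N$ levels remain.

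**(3) Counting.** Let $\omega_l$ minimize $\nu_N$ on $D_l$. By Proposition 4.1, each remaining level is within $\beta g$ of some $\Sigma_N(\omega_l)$. That set is covered by $\nu_N(\omega_l)$ intervals of radius one, and the levels are $2\epsilon$ apart. Therefore
$$N\le\Big(1+\frac{\beta g+1}{\epsilon}\Big)\sum_{l=1}^L\nu_N(\omega_l).$$
This gives (4.4). Finally, $g_q(qp-1)=1$ for every prime $p$, and one index $l$ serves for infinitely many of these horizons. □

## 5. Stationary solutions

**Definition 5.1.** A *stationary solution* with *critical value* $\bar\lambda$ is a triple $(\bar m,\bar U,\bar P)$, with flow $\bar\pi$, such that
$$\bar U_i+\bar\lambda=\min_{r\in\mathbb P}\Big\{\ell_i(r,\bar\pi)+\sum_jr_j\big(\tau_{ij}(\bar\pi)+\bar U_j\big)\Big\},\qquad\bar m=\bar m\bar P,\tag{5.1}$$
and the $i$-th row of $\bar P$ attains the minimum. It is *optimal* if $\bar\lambda=\lambda^*$. Stationary solutions with the same flow are identified.

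### 5.1. The critical value

**Proposition 5.1.** Every stationary solution satisfies $\bar\lambda=C(\bar\pi)\ge\lambda^*$. Every minimizer of $C$ on $\Lambda_1$ is the flow of a stationary solution.

**Proof.** Multiplying the first equation in (5.1) by $\bar m_i$ and summing gives the first statement.

Let $\bar\pi$ minimize $C$ on $\Lambda_1$. As in (3.3), it also minimizes $\tilde C(\cdot\,|\,\bar\pi)$ there. The right-hand side of the first equation in (5.1), as a function of $\bar U$, defines a continuous map of $\mathbb R^s$ modulo constants. Its range is bounded, because every $r$ is available in every state. Brouwer's theorem gives $(\bar U,\bar\lambda)$ solving that equation, as in [3].

By (3.4), $\tilde C(\cdot\,|\,\bar\pi)\ge\bar\lambda$ on $\Lambda_1$. Equality holds at the flow formed by a matrix of minimizing rows and one of its invariant distributions. So equality holds at $\bar\pi$, and its normalized nonzero rows are minimizers. □

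Suppose that a flow $\pi^n$ of an equilibrium solution has positive entries and that $C$ is differentiable there. By (3.2) and (3.4),
$$\partial_{ij}C(\pi^n)+U_j^{n+1}-U_i^n\quad\text{is independent of }(i,j).\tag{5.2}$$
The same holds for stationary solutions. Such a flow therefore determines $\bar m$ and $\bar P$, and it determines $\bar U$ up to a constant.

For a complex number $z$ with $|z|=1$, let
$$T_z=\Big\{\xi\in\mathbb C^{s\times s}:\ \sum_{i,j}\xi_{ij}=0,\ \ \xi^+=z\xi^-\Big\}.$$
The map $\xi\mapsto\xi^+-z\xi^-$ takes zero-sum matrices onto zero-sum vectors, so $T_z$ depends continuously on $z$. By the discrete Fourier transform, the complexified tangent space of $\Lambda_N$ is the orthogonal sum, over $z^N=1$, of the spaces $\{(z^n\xi)_n:\xi\in T_z\}$.

**Definition 5.2.** A stationary solution is *nondegenerate* if $\bar\pi$ has positive entries, $C$ is of class $C^2$ near $\bar\pi$, and the Hermitian form $D^2C(\bar\pi)$ is nonsingular on $T_1$. It is *hyperbolic* if, in addition, this form is nonsingular on every $T_z$.

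### 5.2. Optimality and uniqueness of stationary solutions

The following assumption takes the place of monotonicity.

**(A2)** For every $\omega$ in some dense subset of $\mathbb D$, $\nu_N(\omega)=o(N)$ as $N\to\infty$.

No uniformity in $\omega$ is required. The assumption holds, in particular, if the finite horizon problems have unique solutions. By Theorem 4.1, it implies that
$$\Lambda_q^t\text{ is acyclic over }\mathbb Q\text{ for all }q\ge1\text{ and }t>q\lambda^*.\tag{5.3}$$
The proofs below use (A2) only through (5.3).

**Theorem 5.1.** Under (A1) and (A2), the following statements hold.

(1) There is an optimal stationary solution.

(2) Any nondegenerate stationary solution is the unique optimal one. In particular, if all stationary solutions are nondegenerate, there is exactly one.

Under (A1) alone, if (1) or (2) fails, then the conclusion of Theorem 4.1 holds with $q=1$.

**Proof.** It suffices to derive (1) and (2) from the case $q=1$ of (5.3).

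**(1)** The set $\Lambda_1^t$ is nonempty for every $t>\lambda^*$, so $\min_{\Lambda_1}C=\lambda^*$. Apply Proposition 5.1.

**(2)** By (5.2), $\bar\pi$ is a nondegenerate critical point of $C$ on $\Lambda_1$. Let $k$ be its index. The Morse lemma gives a topological chart in which
$$C=\bar\lambda-\|u\|^2+\|v\|^2,\qquad u\in\mathbb R^k.$$
Choose $\delta>0$ so that the chart contains $\{\|u\|\le3\delta,\ \|v\|\le3\delta\}$.

Suppose that $k\ge1$. Then $\bar\lambda>\lambda^*$. Let $S^k$ be the disc $\{\|u\|\le\delta\}$ with its boundary collapsed to a base point. Map $\Lambda_1^{\bar\lambda+\delta^2}$ to $S^k$ by $(u,v)\mapsto u$ on $\{\|u\|\le\delta,\ \|v\|\le2\delta\}$, and by the base point elsewhere. This map is continuous, because its domain misses $\{\|u\|\le\delta,\ \|v\|=2\delta\}$.

The map sends $\Lambda_1^{\bar\lambda}$ into $S^k\setminus\{0\}$. It sends the disc $\{\|u\|\le\delta,\ v=0\}$ to a generator of $H_k(S^k,S^k\setminus\{0\})$. Hence $H_k(\Lambda_1^{\bar\lambda+\delta^2},\Lambda_1^{\bar\lambda};\mathbb Q)\ne0$. This is impossible, since both sets are acyclic.

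So $k=0$. The connected set $\Lambda_1^{\bar\lambda+\delta^2}$ contains $\bar\pi$ and misses the sphere $\|v\|=\delta$, so it lies inside that sphere. Thus $\bar\pi$ is the unique minimizer of $C$ on $\Lambda_1$, and (1) completes the proof. □

### 5.3. Convergence to the stationary solution

Let $\|\cdot\|_\#$ be the quotient norm on $\mathbb R^s$ modulo constants.

**Theorem 5.2.** Suppose that (A1) and (A2) hold, and let $(\bar m,\bar U,\bar P)$ be a hyperbolic stationary solution. There are $A>0$ and $\theta\in(0,1)$ such that, for all horizons and all data, every equilibrium solution whose path is optimal satisfies
$$|\pi^n-\bar\pi|+\|U^n-\bar U\|_\#\le A(\theta^n+\theta^{N-n}),\qquad0\le n<N.\tag{5.4}$$
In particular, (5.4) applies whenever the equilibrium solution is unique.

**Proof.** By Theorem 5.1, $C(\bar\pi)=\lambda^*$. Put
$$\bar C(\pi)=C(\pi)-\lambda^*+\bar U\cdot(\pi^+-\pi^-),\qquad E(x)=\sum_n\bar C(x^n).$$
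By (5.2), $\bar C$ and its derivative vanish at $\bar\pi$. So $|\bar C(\pi)|\le B|\pi-\bar\pi|^2$ on $\Pi$ for some $B>0$. On loops, $E=H-N\lambda^*\ge0$.

**(1) Cheap loops stay near $\bar\pi$.** The constant loop minimizes $H$ on every $\Lambda_N$. Hence $D^2C(\bar\pi)$ is positive semidefinite on $T_z$ for roots of unity, and by continuity for all $z$. By hyperbolicity and compactness it is uniformly positive definite on these spaces. Parseval's identity and Taylor's formula give $\alpha,\delta_0>0$, independent of $N$, such that
$$E(y)\ge\alpha\sum_n|y^n-\bar\pi|^2\quad\text{for loops with }\max_n|y^n-\bar\pi|\le\delta_0.\tag{5.5}$$
Let $0<\delta\le\delta_0$. The set $\{y\in\Lambda_N:E(y)<\alpha\delta^2\}$ is connected by (5.3). It contains the constant loop, and by (5.5) it contains no loop with $\max_n|y^n-\bar\pi|=\delta$. Therefore, for loops of any length,
$$E(y)<\alpha\delta^2\ \Longrightarrow\ \max_n|y^n-\bar\pi|<\delta.\tag{5.6}$$

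**(2) Comparison.** Let $(\pi^n)$ be an optimal path and put $d_n=|\pi^n-\bar\pi|$. For $k<l$, the path $(\Theta_{m^k}\bar\pi,\bar\pi,\dots,\bar\pi,\Theta_{\bar m}\pi^l)$ has the same endpoints as $(\pi^k,\dots,\pi^l)$. Optimality and Lemma 3.1 give
$$E(\pi^k,\dots,\pi^l)\le4B(d_k^2+d_l^2).$$
Since $d_n\le2$, every segment of an optimal path has $E\le32B$.

It also follows that the loop $(\Theta_{\bar m}\pi^k,\pi^{k+1},\dots,\pi^{l-1},\Theta_{m^l}\bar\pi)$ has $E\le9B(d_k^2+d_l^2)$. Fix $\delta_1>0$ with $18B\delta_1^2<\alpha\delta_0^2$. By (5.6) and (5.5),
$$\sum_{k<n<l}d_n^2\le\frac{9B}{\alpha}(d_k^2+d_l^2)\quad\text{whenever }d_k,d_l\le\delta_1.\tag{5.7}$$

**(3) Optimal paths often come near $\bar\pi$.** Fix $0<\delta\le\min\{\delta_0,\delta_1\}$ with $18B\delta^2\le\alpha\delta_1^2$. Choose $h>0$ such that $|\bar C(\Theta_\mu\pi)-\bar C(\pi)|\le\alpha\delta^2/2$ whenever $|\mu-\pi^-|\le h$.

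Suppose that $d_n\ge\delta$ at $T$ consecutive times. Let $k<l$ be even times among them with $|m^k-m^l|\le h$. Then $\Theta_{m^l}(\pi^k,\dots,\pi^{l-1})$ is a loop containing $\pi^{k+1}$, so (5.6) gives
$$E(\pi^k,\dots,\pi^{l-1})\ge\alpha\delta^2/2.$$
Cover $\mathbb P$ by finitely many sets of diameter $h$. One of them contains $m^n$ for a fixed positive fraction of these even times. Adding the last inequality over successive visits contradicts the bound $32B$ if $T$ is large. Hence there is $T$, independent of the horizon and the data, such that any $T$ consecutive times include one with $d_n<\delta$.

**(4) Exponential decay.** Let $N\ge2T$. Choose $k_0<T$ and $l_0\ge N-T$ with $d_{k_0},d_{l_0}<\delta$. By (5.7), $d_n\le\delta_1$ on $[k_0,l_0]$. The sums $S_i=\sum_{k_0+i\le n\le l_0-i}d_n^2$ therefore satisfy
$$S_0\le3\delta_1^2,\qquad S_{i+1}\le\frac{9B}{\alpha}(S_i-S_{i+1}).$$
They decay geometrically, which gives the estimate for $d_n$ on $[k_0,l_0]$. The other times, and the horizons $N<2T$, are covered by enlarging $A$.

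Finally, (5.2) bounds $\|U^n-\bar U\|_\#$ by a multiple of $d_n$ when $d_n$ is small. The same bound holds for the other values of $d_n$, because (2.1) bounds $\|U^n\|_\#$ uniformly for $n<N$. □

**Corollary 5.1.** Let $\varepsilon>0$ and $f_{ij}\in C^2(\Pi)$, and consider the costs
$$c_{ij}(r,\pi)=\varepsilon\ln r_j+f_{ij}(\pi)+w_{ij}+\kappa\pi_{ij}.$$
For Lebesgue almost every $(w,\kappa)\in\mathbb R^{s\times s}\times\mathbb R$, at least one of the following holds.

(1) The stationary solution is unique, it is optimal, and (5.4) holds for all optimal paths.

(2) The conclusion of Theorem 4.1 holds for some $q$.

**Proof.** If (5.3) fails, we are in case (2). So it suffices to show that, for almost every $(w,\kappa)$, all stationary solutions are nondegenerate and all optimal ones are hyperbolic.

The entropy term makes every stationary flow positive. Write $C=C_0+w\cdot\pi+\kappa\|\pi\|^2$. For positive $\pi\in\Lambda_1$ and $v\in\mathbb R^{s\times s}$ orthogonal to the tangent space of $\Lambda_1$, define
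$$\Psi(\pi,v,\kappa)=(v-\nabla C_0(\pi)-2\kappa\pi,\ \kappa).$$
This is a $C^1$ map between manifolds of equal dimension. A stationary solution for $(w,\kappa)$ gives a preimage of $(w,\kappa)$, and it is degenerate exactly when that preimage is a critical point of $\Psi$. By Sard's theorem this happens only for a null set of parameters.

At an optimal stationary solution the Hessian is positive semidefinite on every $T_z$, as in step (1) above. If the solution is not hyperbolic, then $-2\kappa$ is the minimum over $z$ of the least eigenvalue of $D^2C_0(\pi)$ on $T_z$. This minimum is a continuous function of $\pi$. Such triples $(\pi,v,\kappa)$ therefore form a null set, and so does their image under $\Psi$. □

## 6. Examples

### 6.1. Example 1

Let $c_{ij}(r,\pi)=\ln r_j+\gamma\pi^-_j$ with $\gamma>s\ln s$, so that agents dislike moving to a state that is currently crowded. Then
$$C(\pi)=\sum_{i,j}\pi_{ij}\ln P_{ij}+\gamma\,\pi^-\cdot\pi^+.$$
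On $\Lambda_1$ this function is convex, and the uniform flow is its only minimizer. So the stationary solution is unique, with critical value $\bar\lambda=\gamma/s-\ln s>0$.

Moving the whole population back and forth between two states costs zero, so $\lambda^*\le0$. Theorem 5.1 gives (4.4) with $q=1$. A unique stationary solution is thus compatible with linearly many finite horizon solutions.

Now delete $\tau$ from (2.1) and (5.1). This gives the competitive system of [3]. For positive distributions it is also the system of [5], because the cost does not depend on other rows of $P$. All rows of $P^n$ are then equal, $U^n$ is a constant vector for $n<N$, and
$$m_j^{n+1}\propto\exp(-\gamma m_j^n-U_j^{n+1}).$$
So the solution is unique for every horizon and all data. Yet the only stationary solution is the uniform one, which is not long-run optimal. With uniform $\mu$ and $G=0$, the finite horizon solution costs $N\bar\lambda$ and does not minimize $J_\omega$ for large $N$.

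If instead $\gamma<-s$, finite horizon uniqueness persists for the system without $\tau$. Its stationary distributions are the critical points of $\sum_jm_j\ln m_j+\gamma\|m\|^2/2$ on $\mathbb P$. There are several, because the uniform one is not a minimum. Without the variational structure, finite horizon uniqueness therefore implies neither optimality nor uniqueness of stationary solutions.

### 6.2. Example 2

This example shows that $o(N)$ in (A2) cannot be replaced by $O(N)$, even if all equilibrium paths are counted. Let $s=2$ and $V(\xi)=\xi^2(1-\xi)^2$, and put
$$\mathcal L(x,y)=\min\Big\{\int_0^1\big(\tfrac12\dot\xi^2+V(\xi)\big)\,dt:\ \xi(0)=x,\ \xi(1)=y\Big\}.$$
Since $V''\ge-1$, Poincaré's inequality makes this problem strongly convex. So $\mathcal L$ is smooth, with $\partial_x\mathcal L=-\dot\xi(0)$ and $\partial_y\mathcal L=\dot\xi(1)$. By truncation, minimizing arcs with endpoints in $[0,1]$ stay in $[0,1]$. For all $i,j$, set
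$$c_{ij}=C(\pi)=\mathcal L(\pi_1^-,\pi_1^+)+(\pi_{11}-\pi_1^-\pi_1^+)^2.$$
Then $\lambda^*=0$. The uniform flow is a nondegenerate saddle of $C$ on $\Lambda_1$, because $V'(1/2)=0$ and $V''(1/2)=-1$. Thus statement (2) of Theorem 5.1 fails.

We now bound the number of equilibrium paths. Varying one flow with its marginals fixed shows that it is the product of its marginals. Varying $m^n$ then shows that consecutive arcs have equal velocities at their junction. At a junction in $\{0,1\}$, the one-sided condition forces both velocities to vanish. So an equilibrium path comes from a solution of $\ddot\xi=V'(\xi)$ with values in $[0,1]$ such that
$$\xi(0)=\mu_1,\qquad\text{and either}\quad\dot\xi(N)=G_2-G_1\quad\text{or}\quad\xi(N)\in\{0,1\}.$$

Let $\mu_1\notin\{0,\frac12,1\}$. At most two solutions end in $\{0,1\}$, because these are monotone and their travel time decreases strictly with the energy.

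Any other solution is determined by its initial velocity $v$. It is either monotone or periodic, with a period $T(v)$ bounded away from zero. Its velocity equals $G_2-G_1$ at no more than two times $t_1(v),t_2(v)$ in the first period, or in total in the monotone case. The terminal condition thus reads
$$N=t_i(v)+kT(v),\qquad i\in\{1,2\},$$
with $O(N)$ possible integers $k\ge0$, and with the last term omitted in the monotone case.

The functions $t_i$ and $T$ are given by integrals of semialgebraic functions depending on parameters. Such integrals are definable in $\mathbb R_{\mathrm{an},\exp}$ [22], which is an o-minimal structure [23]. Hence the solution set of each equation has a bounded number of connected components, uniformly in $N$ and $k$. For fixed $\mu_1$ and $N$, different values of $G_2-G_1$ give disjoint sets of initial velocities, so only countably many of these sets contain an interval. A dense set of data therefore has only $O(N)$ equilibrium paths.

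## 7. Conclusions

Under (A1), the finite horizon and stationary problems for the social optimum of a finite MFG are linked without any monotonicity. If a dense set of data has sublinearly many equilibrium solutions, then a stationary solution is long-run optimal. It is unique when all stationary solutions are nondegenerate, and it is an exponential turnpike for optimal paths when it is hyperbolic. The sublinear threshold is sharp.

The lower bound behind these statements is linear along the horizons $qp-1$ with $p$ prime, and at least of order $N^{0.475}$ for all large horizons. We have not proved a linear bound for every horizon. Whether the factor $g_q(N)$ can be removed from (4.4) is left open.
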